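# SELF-EQUILIBRATED SETS AND THE BISHOP–PHELPS THEOREM IN FRÉCHET AND RELATED SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ernst, Théra and Volle proved that a self-equilibrated proper convex lower semi-continuous function is bounded below, although it may fail to attain its infimum. We determine when a linear perturbation always restores attainment. The study covers the real sequentially complete bornological spaces with an $\mathbb N^{\mathbb N}$-base, a class containing the Fréchet spaces, the complete (LF)-spaces and the space of distributions.

Within this class, the Bishop–Phelps and Brøndsted–Rockafellar theorems hold for self-equilibrated sets and functions if and only if the space is isomorphic to $B\times\mathbb R^I\times\mathbb R^{(J)}$, with $B$ a Banach space and $I,J$ at most countable. Every other space of the class contains a closed, possibly unbounded, ellipsoid which is not a subspace and has no proper support point.

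2020 *Mathematics Subject Classification.* 46A55, 46A04, 46N10, 49J52.

*Key words and phrases.* Self-equilibrated set, support point, subdifferential, Bishop–Phelps theorem, Fréchet space, ellipsoid.

## 1. INTRODUCTION AND NOTATIONS

This article asks in which locally convex spaces a convex function known to be bounded below can be made to attain its infimum by adding a continuous linear form. We denote by $\Gamma_0(X)$ the proper convex lower semi-continuous functions on a real locally convex space $X$.

Our starting point is the work of Ernst, Théra and Volle [6]. They call a set *self-equilibrated* when its barrier cone is a linear space; bounded sets and symmetric sets are examples. A function $\Phi\in\Gamma_0(X)$ is self-equilibrated when the cone spanned by the effective domain of its conjugate is a linear space. No assumption on the space is needed for their boundedness criterion ([6, Theorem 3]):

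(★) a self-equilibrated function of $\Gamma_0(X)$ is bounded below.

Attainment does depend on the space. By [6, Proposition 11],

(■) on a product of lines $\mathbb R^I$, a self-equilibrated function of $\Gamma_0$ attains its infimum.

This fails in every infinite-dimensional Banach space ([6, Proposition 12]). There, however, the theorems of Bishop and Phelps [1] and of Brøndsted and Rockafellar [3] provide a substitute:

(●) on a Banach space, a bounded below function of $\Gamma_0$ attains its infimum after an arbitrarily small linear perturbation.

Bishop and Phelps asked whether their support theorem extends to complete locally convex spaces. Klee [10] found a closed convex proper subset of $\mathbb R^{\mathbb N}$ without support points, and Peck [11] found a bounded one in every product of a sequence of non-reflexive Banach spaces. For incomplete normed spaces, see Borwein and Tingley [2], Fonf [7, 8] and Wachsmuth [14]; the sets in [7] are symmetric.

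These results leave the self-equilibrated case undecided in most complete spaces of analysis. By (■), Klee's set is not self-equilibrated. Peck's example has no analogue in a reflexive space, where closed bounded convex sets are weakly compact. So neither applies to a closed symmetric convex set of smooth functions, of holomorphic functions or of distributions.

Our aim is to show that, in a class covering all these spaces, (●), (■) and a dual form of (■) account for all the positive cases. Let $\mathbb R^{(J)}$ denote the space of finitely supported families, with its finest locally convex topology. The main result (Theorem 3) contains the following statement.

(◆) Let $X$ be sequentially complete and bornological, with an $\mathbb N^{\mathbb N}$-base. Every self-equilibrated function of $\Gamma_0(X)$ has a linear perturbation attaining its infimum if and only if
$$X\cong B\times\mathbb R^I\times\mathbb R^{(J)},$$
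where $B$ is a Banach space and $I,J$ are at most countable.

For a Fréchet space, this means that $X$ is a Banach space or the product of a Banach space with $\mathbb R^{\mathbb N}$.

Section 2 proves the positive part (Theorem 1). On the products above, and on their duals, the subdifferential of a self-equilibrated function of $\Gamma_0$ is maximal monotone and has the density properties known in Banach spaces.

Section 3 gives an obstruction (Theorem 2). It applies to any dual pair in which one of the spaces is exhausted by a suitable chain of convex sets, and it yields an ellipsoid without proper support points.

Section 4 shows that, in the class considered in (◆), one of the two criteria always applies. The last section treats the classical function spaces. We know of no earlier example of a symmetric closed convex proper subset without support points in a reflexive Fréchet space.

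### 1.1. Definitions and notations

All spaces are real and Hausdorff, and $(X,Y)$ is a separated dual pair with bracket $\langle\cdot,\cdot\rangle$. A locally convex space $X$ is paired with its dual $X^\star$. In a dual pair, *closed*, *bounded* and *lower semi-continuous* refer to the weak topologies. The *strong* topology is that of uniform convergence on bounded sets. The polar of a set $A$ is $A^\circ$. Standard facts on locally convex spaces may be found in [13].

For $\Phi\in\Gamma_0(X)$, we write $\Phi^\star$ for the conjugate, $\operatorname{Dom}\Phi$ for the effective domain and $[\Phi\le r]$ for the sublevel sets. The subdifferential is
$$\partial\Phi=\{(x,y)\in X\times Y:\ \Phi(x)+\Phi^\star(y)=\langle x,y\rangle\}.$$
Thus $(x,y)\in\partial\Phi$ exactly when $x$ minimizes $\Phi-\langle\cdot,y\rangle$.

The barrier cone of a nonempty set $S\subset X$ is
$$\mathcal B(S)=\{y\in Y:\ \sup_S\langle\cdot,y\rangle<+\infty\}.$$
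The set $S$ is self-equilibrated if $\mathcal B(S)$ is a linear space. A function $\Phi\in\Gamma_0(X)$ is self-equilibrated if $\mathbb R_+\operatorname{Dom}\Phi^\star$ is a linear space; by [6, Proposition 9] this agrees with the original definition. A nonempty convex set whose cone is a linear space contains the origin, which gives (★).

If $y\ne0$ attains its supremum over $S$ at $x$, then $y$ is a *support functional*, $x$ is a *support point*, and $\{z:\langle z,y\rangle\le\langle x,y\rangle\}$ is a *supporting half-space*. The support point is *proper* if $y$ can be chosen non-constant on $S$.

A set is *finite-dimensional modulo* a subspace $L$ if its image in the quotient by $L$ spans a finite-dimensional space.

An *$\mathbb N^{\mathbb N}$-base* of a locally convex space is a base $(U_\alpha)_{\alpha\in\mathbb N^{\mathbb N}}$ of neighbourhoods of $0$ such that $U_\beta\subset U_\alpha$ whenever $\alpha\le\beta$ coordinatewise (see [4]). We take the $U_\alpha$ closed and absolutely convex. Metrizable spaces have such a base. The property passes to subspaces, separated quotients, countable products and countable direct sums.

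## 2. SELF-EQUILIBRATED FUNCTIONS: AN EXISTENCE CRITERION

The goal of this section is to combine (■) and (●). We call $(B,B')$ a *Banach pair* when $B$ and $B'$ are Banach spaces, one of which is the dual of the other.

**Definition 1.** *The pair $(X,Y)$ is elementary if*
$$X=B\times\mathbb R^I\times\mathbb R^{(J)},\qquad Y=B'\times\mathbb R^{(I)}\times\mathbb R^J,$$
*where $(B,B')$ is a Banach pair and $I,J$ are at most countable.*

If $(X,Y)$ is elementary, so is $(Y,X)$. On each side, the strong topology is the product of the usual topologies of the three factors.

**Definition 2.** *A function $\Phi\in\Gamma_0(X)$ has property (BR) if $\partial\Phi$ is maximal monotone in $X\times Y$, its domain is strongly dense in $\operatorname{Dom}\Phi$, and its range is strongly dense in $\operatorname{Dom}\Phi^\star$.*

Since $\partial\Phi^\star$ is the inverse of $\partial\Phi$, a function has (BR) if and only if its conjugate does. The theorems of Brøndsted and Rockafellar [3] and of Rockafellar [12] state that every function of $\Gamma_0$ on a Banach space has (BR). Hence the same is true on both sides of a Banach pair.

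**Theorem 1.** *If $(X,Y)$ is elementary, every self-equilibrated $\Phi\in\Gamma_0(X)$ has property (BR). In particular, every strong neighbourhood of $0$ in $Y$ contains some $y$ such that $\Phi-\langle\cdot,y\rangle$ attains its infimum.*

**Example 1.** Boundedness below is not enough in Theorem 1. On $\mathbb R^{\mathbb N}$, let $\Phi(x)=\sum_n2^{-n}e^{x_n}$. A continuous linear form involves only finitely many coordinates, and lowering any other coordinate decreases $\Phi$ wherever it is finite. Thus $\partial\Phi=\emptyset$.

We prove Theorem 1 after collecting the tools needed to eliminate a factor $\mathbb R^{\mathbb N}$.

### 2.1. Projections of self-equilibrated sets

The first fact is contained in [6, Remark 5 and Corollary 3]. We include the argument.

**Lemma 1.** *If $\Phi\in\Gamma_0(X)$ is self-equilibrated and $r>\inf\Phi$, then $[\Phi\le r]$ is self-equilibrated.*

*Proof of Lemma 1:* We show that $\mathcal B([\Phi\le r])=\mathbb R_+\operatorname{Dom}\Phi^\star$. The inclusion $\supset$ is clear.

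Let $\langle\cdot,y\rangle<M$ on $[\Phi\le r]$, and fix $x_0$ with $\Phi(x_0)<r$. If $r<\Phi(x)<+\infty$, then $x_0+t(x-x_0)\in[\Phi\le r]$ for $t=(r-\Phi(x_0))/(\Phi(x)-\Phi(x_0))$. Therefore
$$\langle x-x_0,y\rangle\le c\,(\Phi(x)-\Phi(x_0)),\qquad c=\frac{M-\langle x_0,y\rangle}{r-\Phi(x_0)}>0.$$
So $\langle\cdot,y/c\rangle-\Phi$ is bounded above outside $[\Phi\le r]$. On $[\Phi\le r]$ it is at most $M/c-\inf\Phi$. Hence $y/c\in\operatorname{Dom}\Phi^\star$. □

In the rest of this subsection, $(Z,W)$ is any dual pair, and $Z\times\mathbb R^I$ is paired with $W\times\mathbb R^{(I)}$. The next result is a version of (■) with parameters.

**Proposition 1.** *The projection on $Z$ of a closed convex self-equilibrated set $S\subset Z\times\mathbb R^I$ is closed.*

*Proof of Proposition 1:* Let $N$ be the projection of the linear space $\mathcal B(S)$ on $\mathbb R^{(I)}$. As $\mathbb R^I$ is the algebraic dual of $\mathbb R^{(I)}$, a change of Hamel basis allows us to assume that $N=\mathbb R^{(I_0)}$ for some $I_0\subset I$.

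The set $S$ is an intersection of half-spaces defined by elements of $\mathcal B(S)$. So the relation $(z,w)\in S$ does not depend on the coordinates $w(i)$, $i\notin I_0$.

For $i\in I_0$, choose $\zeta_i\in W$ such that $(\zeta_i,e_i)\in\mathcal B(S)$, where $e_i$ is the basis vector. The opposite element also lies in $\mathcal B(S)$, so there is $c_i$ with
$$|\langle z,\zeta_i\rangle+w(i)|\le c_i\qquad\forall (z,w)\in S.\tag{1}$$

Let $(z_a,w_a)$ be a net in $S$ with $z_a\to z$. We may take $w_a=0$ outside $I_0$. By (1) and Tychonoff's theorem, there is a subnet along which $\langle z_a,\zeta_i\rangle+w_a(i)$ converges for all $i\in I_0$. Along this subnet $w_a$ converges to some $w$, and $(z,w)\in S$. □

**Corollary 1.** *Let $F\in\Gamma_0(Z\times\mathbb R^I)$ be bounded below on a closed convex self-equilibrated set $S\subset[F\le r]$. Then*
$$\{(z,t):\ F(z,w)\le t\le r\ \text{ for some } w \text{ with }(z,w)\in S\}$$
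*is closed in $Z\times\mathbb R$.*

*Proof of Corollary 1:* The closed convex set $\{(x,t):x\in S,\ F(x)\le t\le r\}$ lies between $S\times\{r\}$ and $S\times[\inf_SF,r]$. Its barrier cone is thus $\mathcal B(S)\times\mathbb R$, and Proposition 1 applies. □

Let $q_m:Z\times\mathbb R^{\mathbb N}\to Z\times\mathbb R^m$ be the natural projection. For $F\in\Gamma_0(Z\times\mathbb R^{\mathbb N})$, set
$$F_m(a)=\inf\{F(x):q_mx=a\},\qquad P_m(F)=\{(q_mx,t):F(x)\le t\}.$$
If $F_m>-\infty$ and $P_m(F)$ is closed, then $P_m(F)$ is the epigraph of $F_m$. In that case $F_m\in\Gamma_0(Z\times\mathbb R^m)$ and the infimum defining it is attained. We then say that $F_m$ is *exact*.

**Lemma 2.** *If $F_m$ is exact and has (BR) for all large $m$, then $F$ has (BR).*

*Proof of Lemma 2:* The conjugate $F_m^\star$ is the restriction of $F^\star$ to $W\times\mathbb R^m$. Given $(a,y)\in\partial F_m$, choose $x$ with $q_mx=a$ and $F(x)=F_m(a)$. Then $F(x)+F^\star(y)=\langle x,y\rangle$. Thus
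$$(a,y)\in\partial F_m\ \Longrightarrow\ (x,y)\in\partial F\ \text{ for some } x\in q_m^{-1}(a).\tag{2}$$

Every element of $\operatorname{Dom}F^\star$ lies in $\operatorname{Dom}F_m^\star$ for large $m$. Every strong neighbourhood of a point $x_0\in\operatorname{Dom}F$ contains, for large $m$, the inverse image of a strong neighbourhood of $q_mx_0\in\operatorname{Dom}F_m$. Both density statements therefore follow from (2).

Let $(x_0,y_0)$ be monotonically related to $\partial F$. For large $m$ we have $y_0\in W\times\mathbb R^m$, and (2) shows that $(q_mx_0,y_0)$ is monotonically related to $\partial F_m$. By maximality,
$$F_m(q_mx_0)+F^\star(y_0)=\langle x_0,y_0\rangle.$$
The numbers
$$F_m(q_mx_0)=\sup_{y\in W\times\mathbb R^m}\big(\langle x_0,y\rangle-F^\star(y)\big)$$
increase to $F(x_0)$. Hence $(x_0,y_0)\in\partial F$. □

### 2.2. Proof of the existence criterion

The factor $\mathbb R^{(J)}$ is eliminated on the side of the conjugate. There the hypothesis bears on the domain of the function, and a convex series argument in the manner of [9] brings us back to self-equilibrated sets.

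**Proposition 2.** *Let $(B,B')$ be a Banach pair and $G\in\Gamma_0(B\times\mathbb R^{\mathbb N})$. If $\mathbb R_+\operatorname{Dom}G$ is a linear space, then $G$ has (BR).*

*Proof of Proposition 2:* We have $0\in\operatorname{Dom}G$. Set $D=[G\le G(0)+1]$. By convexity $\mathbb R_+D=\mathbb R_+\operatorname{Dom}G$, which is a linear space. Put
$$p_n(b,w)=\max(\|b\|,|w(1)|,\dots,|w(n)|).$$
We claim that for some $n$,
$$x\in D,\quad p_n(x)\le1\quad\Longrightarrow\quad -x\in4^nD.\tag{3}$$

Otherwise, choose for each $n\ge1$ a point $x_n\in D$ with $p_n(x_n)\le1$ and $-x_n\notin4^nD$. This sequence is bounded in the Fréchet space $B\times\mathbb R^{\mathbb N}$, so $x=\sum_n2^{-n}x_n$ exists. Since $D$ is closed, convex and contains $0$, it contains $x$ and all the points $x-2^{-n}x_n$. Moreover $-x\in MD$ for some $M>0$. Thus
$$-2^{-n}x_n=-x+(x-2^{-n}x_n)\in(M+1)D.$$
This is a contradiction when $2^n\ge M+1$, and (3) is proved.

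Fix $m\ge n$ and $r\ge\max(1,G(0)+1)$. Consider the closed convex set
$$S=\{x:\ G(x)\le r,\ p_m(x)\le r\}.$$
For small $\varepsilon\in(0,1)$ we have $\varepsilon S\subset D\cap[p_n\le1]$. With $\delta=4^{-n}\varepsilon$, relation (3) gives $-\delta S\subset D$, and hence $-\delta S\subset S$. So $S$ is self-equilibrated. Also, $G$ is bounded below on $S$, because
$$(1+\delta)G(0)\le\delta G(x)+G(-\delta x)\le\delta G(x)+r\qquad\forall x\in S.$$
As $r$ is arbitrarily large, it follows that $G_m>-\infty$.

By Corollary 1, the intersection of $P_m(G)$ with $\{(a,t):p_m(a)\le r,\ t\le r\}$ is closed. So the convex set $P_m(G)$ meets every closed ball in a closed set. If $B'=B^\star$, it is therefore norm closed, hence closed. If $B$ is the dual of $B'$, it is closed by the Krein–Šmulian theorem.

Thus $G_m$ is exact. It has (BR), being defined on one side of a Banach pair. Lemma 2 completes the proof. □

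*Proof of Theorem 1:* A finite-dimensional factor can be absorbed in $B$. If $I$ is finite, then $\Phi^\star$ has (BR), by Proposition 2 when $J$ is infinite and by the Banach case when $J$ is finite. Hence $\Phi$ has (BR).

Now let $I=\mathbb N$, and write $X=Z\times\mathbb R^{\mathbb N}$ with $Z=B\times\mathbb R^{(J)}$ and $W=B'\times\mathbb R^J$. The function $\Phi$ is bounded below. By Lemma 1 and Corollary 1, the set $P_m(\Phi)\cap\{t\le r\}$ is closed for every $r>\inf\Phi$. So $P_m(\Phi)$ is closed and $\Phi_m$ is exact. Moreover,
$$\mathbb R_+\operatorname{Dom}\Phi_m^\star=(\mathbb R_+\operatorname{Dom}\Phi^\star)\cap(W\times\mathbb R^m)$$
is a linear space. By the first case $\Phi_m$ has (BR), and we conclude by Lemma 2. □

## 3. ELLIPSOIDS: A NON-EXISTENCE CRITERION

In this section $(X,Y)$ is an arbitrary dual pair. We look for counterexamples within a very small class of self-equilibrated sets.

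**Definition 3.** *An ellipsoid is a closed absolutely convex set $E$ whose gauge $|\cdot|_E$ derives, on $\operatorname{span}E$, from a positive semi-definite symmetric bilinear form $(\cdot|\cdot)_E$. It is unsupported if it is not a linear subspace and has no proper support point.*

An ellipsoid need not be bounded or absorbing.

**Lemma 3.** *Let $E\subset X$ be an ellipsoid which is not a subspace.*

*(a) $E$ is unsupported if and only if $\langle x,y\rangle<1$ for all $x\in E$, $y\in E^\circ$. In this case $E^\circ$ is an unsupported ellipsoid of $Y$.*

*(b) If $x\in E$, $y\in E^\circ$ and $\langle x,y\rangle=1$, then $|x|_E=1$ and*
$$\langle h,y\rangle=(x|h)_E\qquad\forall h\in\operatorname{span}E.\tag{4}$$

*Proof of Lemma 3:* A support functional which is not constant on $E$ has a positive maximum, which may be normalized to $1$. This gives the equivalence in (a).

The gauge of $E^\circ$ at $y$ is the dual norm of the restriction of $y$ to $(\operatorname{span}E,|\cdot|_E)$. Hence $E^\circ$ is an ellipsoid. Since $E^{\circ\circ}=E$, it is not a subspace, and the condition in (a) is symmetric in $E$ and $E^\circ$.

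In (b), we have $|\langle h,y\rangle|\le|h|_E$ on $\operatorname{span}E$, so $|x|_E=1$. The non-negative function $t\mapsto|x+th|_E-\langle x+th,y\rangle$ vanishes at $0$. Differentiating there gives (4). □

The following example shows the mechanism we shall use.

**Example 2.** In the space $H(\mathbb C)$ of entire functions, viewed as a real Fréchet space, let
$$E=\Big\{f:\ \int_{\mathbb R}|f|^2\le1\Big\}.$$
This ellipsoid is closed by Fatou's lemma. Its span is dense, since it contains the products of $e^{-z^2}$ with polynomials.

Suppose that $y\ne0$ attains its supremum over $E$ at $g$. After normalization, Lemma 3 gives $g\neq0$ and $\langle f,y\rangle=\operatorname{Re}\int_{\mathbb R}f\bar g$ on $\operatorname{span}E$. The form $y$ is continuous for uniform convergence on some disc $|z|\le R$.

For real $a>2R$ and $c\in\mathbb C$, the functions $f_n(z)=c\sqrt{n/\pi}\,e^{-n(z-a)^2}$ tend to $0$ uniformly on this disc, while $\int_{\mathbb R}f_n\bar g\to c\,\overline{g(a)}$. So $g$ vanishes on a half-line. By analyticity $g=0$, a contradiction.

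Here the continuity of $y$ forces the support point to vanish far away, and unique continuation does the rest. Both features can be reproduced under the following assumption.

**Definition 4.** *Let $A_0\subset A_1\subset\cdots$ be closed absolutely convex subsets of $Y$, and let $Y_k=\operatorname{span}A_k$. The sequence $(A_k)$ is a ladder if $\bigcup_kY_k=Y$ and, for every $k$, some bounded subset of some $Y_m$ is not finite-dimensional modulo $Y_k$.*

**Theorem 2.** *If $X$ or $Y$ contains a ladder, then both $X$ and $Y$ contain an unsupported ellipsoid.*

*Proof of Theorem 2:* By symmetry and Lemma 3, it suffices to start from a ladder $(A_k)$ in $Y$ and build the ellipsoid in $X$. For later use, we fix arbitrary sequences $(a_i)$ in $X$ and $(u_i)$ in $Y$.

Passing to a subsequence of $(A_k)$, we may assume that each $Y_k$, $k\ge1$, contains a bounded sequence $(v_{k,j})_{j\ge1}$ which is linearly independent modulo $Y_{k-1}$.

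*Step 1: unique continuation.* We define $f_{k,j}\in Y_k$ by induction on $k\ge1$. Let $C_k\subset Y_{k-1}$ be the countable set consisting of $0$, the $f_{k',j}$ with $k'<k$, and those $u_i$ which belong to $Y_{k-1}$. Let $(g_{k,j})_j$ run through $C_k$, taking each value infinitely often, and set
$$f_{k,j}=g_{k,j}+\frac1j\,v_{k,j}.$$
Since $\langle x,v_{k,j}\rangle/j\to0$ for every $x\in X$,
$$\langle x,f_{k,j}\rangle=0\ \ \forall j\quad\Longrightarrow\quad\langle x,g\rangle=0\ \ \forall g\in C_k.\tag{5}$$

Arrange all the $f_{k,j}$ in one sequence $(f_i)_{i\ge1}$, and let $k(i)$ be the first index of $f_i$. For every $k$, the family $\{f_i:k(i)>k\}$ is linearly independent modulo $Y_k$. To see this, consider in a linear combination the terms for which $k(i)$ is largest.

*Step 2: choice of weights.* Let $\Lambda$ be a finite set of indices with $k(i)>k$ for all $i\in\Lambda$, and let $\varepsilon>0$. Then
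$$x\mapsto(\langle x,f_i\rangle)_{i\in\Lambda}\ \text{ maps }\ \varepsilon A_k^\circ\ \text{ onto }\ \mathbb R^\Lambda.\tag{6}$$
Indeed, the image is absolutely convex. If it were a proper subset of $\mathbb R^\Lambda$, a non-trivial combination of these $f_i$ would be bounded on $A_k^\circ$. By the bipolar theorem it would belong to $Y_k$, contrary to Step 1.

By induction on $l\ge1$, we choose a positive multiple $y_l$ of $f_l$ and vectors $h_{1,l},\dots,h_{l,l}\in X$. First take $y_l$ so small that
$$y_l\in2^{-l}A_{k(l)}\quad\text{and}\quad|\langle h,y_l\rangle|\le2^{-l},\tag{7}$$
where $h$ runs over $a_1,\dots,a_l$ and the finitely many vectors $h_{i,l'}$ with $l'<l$. Then, for each $i\le l$, use (6) to choose
$$h_{i,l}\in\frac1l\,A_{k(i)-1}^\circ\tag{8}$$
such that $\langle h_{i,l},y_{i'}\rangle=\delta_{ii'}$ for all $i'\le l$ with $k(i')\ge k(i)$.

*Step 3: the ellipsoid.* Set
$$Tx=(\langle x,y_i\rangle)_{i\ge1},\qquad E=\Big\{x\in X:\ \sum_i\langle x,y_i\rangle^2\le1\Big\}.$$
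Then $E$ is an ellipsoid with span $H=\{x:Tx\in\ell^2\}$, and $(x|h)_E=(Tx|Th)_{\ell^2}$.

Let $(e_i)$ be the standard basis of $\ell^2$. The $i'$-th coordinate of $Th_{i,l}-e_i$ is zero if $i'\le l$ and $k(i')\ge k(i)$. By (7) and (8), its modulus is at most $2^{-i'}/l$ if $i'\le l$ and $k(i')<k(i)$, and at most $2^{-i'}$ if $i'>l$. Hence
$$h_{i,l}\in H,\qquad\|Th_{i,l}-e_i\|_{\ell^2}\le\frac1l+2^{-l}.\tag{9}$$
In particular, $T$ does not vanish on $H$, so $E$ is not a subspace.

Suppose that $x\in H$ and $y\in Y$ satisfy (4). Choose $n$ and $c>0$ with $y\in cA_n$. If $k(i)>n$, then $|\langle h_{i,l},y\rangle|\le c/l$ by (8). Using (9), we obtain
$$\langle x,y_i\rangle=\lim_l\,(Tx|Th_{i,l})_{\ell^2}=\lim_l\,\langle h_{i,l},y\rangle=0.$$
Relation (5) with $k=n+1$ now gives $\langle x,y_i\rangle=0$ for the remaining indices as well. Thus $Tx=0$. By Lemma 3, $E$ is unsupported. □

**Remark 1.** If an unsupported ellipsoid has dense span, it has no support point at all. This can be arranged in $X$ whenever $X$ is separable.

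If the ladder lies in $Y$, take $(a_i)$ dense in $X$. By (7), every $a_i$ belongs to $H$.

If the ladder lies in $X$, apply the construction to $(Y,X)$ with $(u_i)$ dense in $X$. By (5), the map $T$ is then injective, so the resulting ellipsoid of $Y$ contains no line. Its polar therefore has dense span in $X$.

In Fréchet spaces, separability is not needed.

**Proposition 3.** *Let $X$ be a Fréchet space with an increasing fundamental sequence of seminorms $(p_k)$. If the sets $A_k=[p_k\le1]^\circ$ form a ladder in $X^\star$, then the ellipsoid constructed above has dense span.*

*Proof of Proposition 3:* We keep the notation of the preceding proof, including the passage to a subsequence. Fix $x\in X$, $n\ge1$ and $\varepsilon>0$. By (7), each vector
$$\tau_k=\sum_{k(i)=k}\langle x,y_i\rangle e_i$$
belongs to $\ell^2$. By (8) and (9), for each $k>n$ there is a finite linear combination $h_k$ of vectors $h_{i,l}$, with $k(i)=k$ and $l$ large, such that
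$$p_{k-1}(h_k)\le\varepsilon2^{-k},\qquad\|\tau_k-Th_k\|_{\ell^2}\le2^{-k}.$$
The series $h=\sum_{k>n}h_k$ converges in $X$, and $p_n(h)\le\varepsilon$. Coordinatewise,
$$T(x-h)=\sum_{k\le n}\tau_k+\sum_{k>n}(\tau_k-Th_k).$$
The right-hand side belongs to $\ell^2$, so $x-h\in H$. □

To pass from sets to functions we take the lower boundary of the set in a fixed direction, as in [3].

**Proposition 4.** *If $X$ contains an unsupported ellipsoid $E$, there is a self-equilibrated $\Phi\in\Gamma_0(X)$ with $\partial\Phi=\emptyset$.*

*Proof of Proposition 4:* As $E=E^{\circ\circ}$ is not a subspace, there are $e\in E$, $f\in Y$ and $M>0$ such that $\langle e,f\rangle=1$ and $|\langle\cdot,f\rangle|\le M$ on $E$. Let $\rho(x)=x-\langle x,f\rangle e$. Define
$$\Phi(z)=\min\{t:z+te\in E\}\quad\text{for } z\in\rho(E),$$
and $\Phi=+\infty$ elsewhere. Only values $t\in[-M,M]$ occur, so the minimum exists and the sublevel sets are closed. Hence $\Phi\in\Gamma_0(X)$.

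The function $\Phi$ is bounded on its domain $\rho(E)$, which is symmetric. So $\operatorname{Dom}\Phi^\star=\mathcal B(\rho(E))$ is a linear space.

Suppose that $(z,y)\in\partial\Phi$. For $x\in E$,
$$\langle\rho(x),y\rangle-\langle x,f\rangle\le\langle\rho(x),y\rangle-\Phi(\rho(x))\le\langle z,y\rangle-\Phi(z),$$
with equality at $x=z+\Phi(z)e\in E$. The left-hand side is a continuous linear form in $x$, equal to $-1$ at $e$. Thus $E$ has a proper support point, a contradiction. □

## 4. BORNOLOGICAL SPACES: THE CLASSIFICATION

We can now state the main result.

**Theorem 3.** *Let $X$ be a sequentially complete bornological space with an $\mathbb N^{\mathbb N}$-base. The following are equivalent:*

*(i) $X$ is isomorphic to $B\times\mathbb R^I\times\mathbb R^{(J)}$, with $B$ a Banach space and $I,J$ at most countable;*

*(ii) every self-equilibrated function of $\Gamma_0(X)$ has property (BR);*

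*(iii) every self-equilibrated function of $\Gamma_0(X)$ has a continuous linear perturbation which attains its infimum;*

*(iv) every nonempty closed convex self-equilibrated subset of $X$ is the intersection of its supporting half-spaces;*

*(v) $X$ contains no unsupported ellipsoid.*

*They are also equivalent to each of (ii)–(v) stated for the pair $(X^\star,X)$.*

*If they fail, and $X$ is separable or a Fréchet space, then $X$ contains an ellipsoid $E\ne X$ on which no non-zero continuous linear form attains its supremum.*

The proof follows the next subsection, which describes the spaces to which Theorem 2 does not apply.

### 4.1. Spaces without ladders

**Lemma 4.** *Let $L$ be a sequentially complete space with an $\mathbb N^{\mathbb N}$-base. Let $p$ be a continuous seminorm on $L$, and $L_p^\star$ the space of $p$-continuous linear forms. If every equicontinuous subset of $L^\star$ is finite-dimensional modulo $L_p^\star$, then $L\cong B\times\mathbb R^I$, with $B$ a Banach space and $I$ at most countable.*

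*Proof of Lemma 4:* Let $(f_i)_{i\in I}$ be a basis of an algebraic complement of $L_p^\star$ in $L^\star$. Choose $\alpha_i\in\mathbb N^{\mathbb N}$ with $f_i\in U_{\alpha_i}^\circ$.

Suppose that $I$ is uncountable. There are decreasing uncountable sets $I_n\subset I$ on which the first $n$ coordinates of $\alpha_i$ are constant. Pick distinct indices $i_n\in I_n$. Then $\alpha=\sup_n\alpha_{i_n}$ has finite coordinates, and the equicontinuous set $U_\alpha^\circ$ contains all the $f_{i_n}$. This contradicts the hypothesis, so $I$ is at most countable.

Let $B$ be the completion of $(L/\ker p,p)$ and $\kappa:L\to B$ the canonical map. The continuous linear map
$$\iota=(\kappa,(f_i)_{i\in I}):L\to B\times\mathbb R^I$$
has a bijective adjoint. It is therefore injective with dense range.

The topology induced on $L$ by $\iota$ is metrizable, is coarser than the given one, and has the same dual. A metrizable locally convex topology is a Mackey topology, so the two topologies coincide. By sequential completeness $\iota(L)$ is closed, and $\iota$ is an isomorphism. □

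**Lemma 5.** *Let $X$ be sequentially complete and bornological. Let $V\subset X$ be closed and absolutely convex, and let $L=\operatorname{span}V$. Suppose that every bounded subset of $X$ is finite-dimensional modulo $L$. Then $V$ is a neighbourhood of $0$ in $L$, and $X$ is the topological direct sum of $L$ and a space $\mathbb R^{(J)}$.*

*Proof of Lemma 5:* Let $\pi$ be the projection along $L$ onto an algebraic complement, which we identify with $\mathbb R^{(J)}$. Let $p$ be the gauge of $V$ on $L$.

Let $K\subset X$ be closed, bounded and absolutely convex. Its span $X_K$, with unit ball $K$, is a Banach space. The subspace $L\cap X_K$ has a finite-dimensional complement in $X_K$; let $Q$ be the unit ball of this complement. The set $(V\cap X_K)+Q$ is closed, absolutely convex and absorbing in $X_K$. By Baire's theorem,
$$K\subset c\,(V+Q)\quad\text{for some } c>0.$$

Consequently, the map $\pi:X\to\mathbb R^{(J)}$ and the seminorm $x\mapsto p(x-\pi x)$ are bounded on $K$. As $X$ is bornological, both are continuous. The inclusion of $\mathbb R^{(J)}$ in $X$ is continuous too, and the conclusion follows. □

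The next proof uses the absence of ladders twice, first in $X$ and then in $X^\star$. The sets $D_s$ appearing in it are a standard tool for $\mathbb N^{\mathbb N}$-bases; see [4].

**Proposition 5.** *Let $X$ be sequentially complete and bornological, with an $\mathbb N^{\mathbb N}$-base. If neither $X$ nor $X^\star$ contains a ladder, then $X$ satisfies (i).*

*Proof of Proposition 5:* For a finite sequence $s$ of positive integers, set
$$D_s=\bigcap\{U_\beta:\ \beta\text{ extends } s\}.$$
Write $\alpha|n$ for the first $n$ terms of $\alpha$. The sets $D_{\alpha|n}$ are closed and absolutely convex, increase with $n$, and lie in $U_\alpha$.

For fixed $\alpha$, every bounded set $K$ is absorbed by some $D_{\alpha|n}$. Otherwise, for each $n$ there would be an extension $\beta_n$ of $\alpha|n$ with $K\not\subset nU_{\beta_n}$. Then $\beta=\sup_n\beta_n$ has finite coordinates and $U_\beta$ does not absorb $K$, which is impossible. In particular,
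$$X=\bigcup_n\operatorname{span}D_{\alpha|n}\qquad\forall\alpha\in\mathbb N^{\mathbb N}.\tag{10}$$

*Step 1: no ladder in $X$.* Call a subspace *large* if every bounded subset of $X$ is finite-dimensional modulo it. A finite intersection of large subspaces is large.

For each $\alpha$, the sequence $(D_{\alpha|n})_n$ is not a ladder, and every bounded set lies in the span of one of its terms. Hence $\operatorname{span}D_{\alpha|n}$ is large for some $n$.

Enumerate as $s_0,s_1,\dots$ the finite sequences $s$ for which $\operatorname{span}D_s$ is large, and put
$$V_k=D_{s_0}\cap\dots\cap D_{s_k}.$$
The subspace $\operatorname{span}V_k=\bigcap_{i\le k}\operatorname{span}D_{s_i}$ is large. Every neighbourhood of $0$ in $X$ contains some $V_k$.

*Step 2: no ladder in $X^\star$.* The polars $A_k=V_k^\circ$ increase, and every equicontinuous subset of $X^\star$ lies in one of them. They cover $X^\star$ and do not form a ladder. So there is $k$ such that every equicontinuous set is finite-dimensional modulo $\operatorname{span}A_k$.

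Let $L=\operatorname{span}V_k$. By Lemma 5, we have $X=L\oplus\mathbb R^{(J)}$ topologically, and the gauge $p$ of $V_k$ is continuous on $L$. The closed subspace $L$ is sequentially complete and has an $\mathbb N^{\mathbb N}$-base.

Every equicontinuous subset of $L^\star$ extends to an equicontinuous subset of $X^\star$, and the elements of $\operatorname{span}A_k$ restrict to $p$-continuous forms. Lemma 4 therefore gives $L\cong B\times\mathbb R^I$, with $I$ at most countable.

*Step 3: $J$ is at most countable.* Let $(e_j)_{j\in J}$ be the basis of $\mathbb R^{(J)}\subset X$. Put $J_s=\{j:e_j\in\operatorname{span}D_s\}$, and let $\Sigma$ be the countable set of those $s$ for which $J_s$ is infinite.

For $s\in\Sigma$, choose pairwise distinct indices $j(s)\in J_s$ and numbers $t_s>0$ with $t_se_{j(s)}\in D_s$. Every linear form on $\mathbb R^{(J)}$ is continuous, so some $f\in X^\star$ equals $1$ at all the points $t_se_{j(s)}$.

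Choose $\alpha$ with $|f|<1$ on $U_\alpha$. Since $D_{\alpha|n}\subset U_\alpha$, no $\alpha|n$ belongs to $\Sigma$. By (10), $J$ is the union of the finite sets $J_{\alpha|n}$. □

### 4.2. Proof of the classification

*Proof of Theorem 3:* Theorem 1 gives (i)⇒(ii). The implication (ii)⇒(iii) is clear, and (iii)⇒(v) is Proposition 4.

Assume (ii), and let $C$ be a nonempty closed convex self-equilibrated set. Its indicator function $\delta_C$ is self-equilibrated. If $x_0$ belongs to every supporting half-space of $C$, then $\langle x-x_0,y\rangle\ge0$ for all $(x,y)\in\partial\delta_C$. Maximal monotonicity gives $(x_0,0)\in\partial\delta_C$, so $x_0\in C$. This proves (iv).

Assume (iv), and let $E$ be an ellipsoid without proper support points. It is symmetric, hence self-equilibrated. Each of its support functionals vanishes on $E$, so the opposite form is a support functional too. Thus $E$ is an intersection of kernels, that is, a subspace. This proves (v).

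If (v) holds, Theorem 2 shows that neither $X$ nor $X^\star$ contains a ladder. Proposition 5 then gives (i).

Consider now the pair $(X^\star,X)$. Under (i) it is elementary, so it satisfies (ii). The implications (ii)⇒(iii)⇒(v) and (ii)⇒(iv)⇒(v) above are valid in any dual pair. By Lemma 3, condition (v) is the same for $(X^\star,X)$ and for $(X,X^\star)$.

Finally, suppose that (i) fails. By Proposition 5, $X$ or $X^\star$ contains a ladder. If $X$ is separable, Remark 1 gives the required ellipsoid.

If $X$ is a Fréchet space, the sets $A_k=[p_k\le1]^\circ$ of Proposition 3 form a ladder. Otherwise some $p_k$ would satisfy the hypothesis of Lemma 4, and (i) would hold. Proposition 3 then gives an unsupported ellipsoid with dense span. □

## 5. FINAL REMARKS

The usual non-normable function spaces fall on the negative side of Theorem 3.

**Corollary 2.** *Let $X$ be $H(\mathbb C)$, or one of the spaces*
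$$\mathcal S,\quad\mathcal S',\quad\mathcal D,\quad\mathcal E',\quad\mathcal A,\quad C,\quad C^\infty,\quad L^p_{\mathrm{loc}}\ (1\le p\le\infty),\quad\mathcal D'$$
*over $\mathbb R^d$, where $\mathcal A$ denotes the real-analytic functions. Then $X$ contains an ellipsoid $E\neq X$ without support points. It also carries a self-equilibrated function of $\Gamma_0(X)$ none of whose continuous linear perturbations attains its infimum.*

*Proof of Corollary 2:* These spaces are complete and bornological, and each is separable or Fréchet. Each is a Fréchet space, an (LF)-space or a countable projective limit of (LB)-spaces, and so has an $\mathbb N^{\mathbb N}$-base. For $\mathcal A$ and $\mathcal D'$, see [5]. It remains to exclude (i).

The spaces $H(\mathbb C)$, $\mathcal S$, $\mathcal S'$, $\mathcal D$, $\mathcal E'$ and $\mathcal A$ are Montel spaces with a continuous norm. Under (i), $B$ would be finite-dimensional and $I$ finite. The space would then have countable dimension, which is false.

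In the other spaces, the kernel of any continuous seminorm contains all test functions supported in some ball. These form an infinite-dimensional subspace with a continuous norm. Under (i), some continuous seminorm has kernel $\mathbb R^I$, and $\mathbb R^I$ has no such subspace. □

**Remark 2.** By a theorem of von Neumann, $T^\star T$ is densely defined whenever $T$ is a closed densely defined operator between Hilbert spaces. Let $X$ be a Fréchet space not of the form $B\times\mathbb R^I$. The proofs of Theorem 2 and Proposition 3 give a non-zero closed densely defined operator $T$ from $X$ to $\ell^2$ for which the domain of $T^\star T$ reduces to $\ker T$.

The question raised at the end of [6] concerns attainment without perturbation, and is not the one treated here. For attainment after perturbation, Theorem 2 holds in every dual pair. The three assumptions of Theorem 3 serve only to show that the absence of ladders forces (i). We do not obtain a classification outside that class.
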